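# Alternative Theorems and Optimality Conditions for Sums of Nearly Semiconvexlike Maps with Different Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nearly semiconvexlike set-valued map satisfies its mixing condition for one ratio $\alpha\in(0,1)$. We consider sums of $n$ such maps in independent variables, the $k$-th having ratio $\alpha_k$, and impose the usual interior hypotheses on the sum. The alternative theorem and the Kuhn–Tucker theorem hold for all such sums if and only if the $\alpha_k$ have a *common ratio*: a number in $(0,1)$ that, for every $k$, can be reached from $0$ and $1$ by repeated $\alpha_k$-mixing. Otherwise both theorems fail for affine functions on bounded $\sigma$-compact subsets of the plane. We then determine all tuples that have a common ratio. For rational ratios, the reduced denominators must share a prime factor. For algebraic ratios, the criterion concerns the places of a number field. For transcendental ratios, it involves a capacity bound and the absence of certain algebraic numbers.

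**Key words.** Set-valued maps, Nearly convex sets, Separable problems, Theorems of the alternative, Optimality conditions.

## 1. INTRODUCTION

Multiplier rules for nonconvex problems are usually derived from an alternative theorem, and many authors have reduced the convexity that such theorems need. Fan [2] introduced convexlike functions, and König [3] showed that the single ratio $1/2$ suffices in Fan's minimax theorem. Illés and Kassay [4] used nearly convex sets, which are closed under mixing in one ratio, to treat programs with inequality and equality constraints. Huang [1] obtained an alternative theorem and a multiplier rule for nearly semiconvexlike set-valued maps. The value of the ratio plays no part in these results. This is to be expected: open or closed nearly convex sets are convex (see [5, 6]), and Kuhn [7] proved that an $\alpha$-convex function on a convex domain is midpoint convex.

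Huang remarks that two nearly subconvexlike maps on the same domain need not be jointly so. With independent variables no difficulty is apparent, since a sum $F_1(x_1)+\dots+F_n(x_n)$ of convexlike maps is convexlike. Such sums are the standard setting for Lagrangian decomposition. However, nearly semiconvexlike blocks come with their own ratios $\alpha_1,\dots,\alpha_n$. We ask for which ratios the two main theorems of [1] remain true for the sum.

We show that they remain true for all blocks with the given ratios exactly when these have a common ratio (Theorems 3.1 and 5.1), and we determine when that happens (Theorems 4.1 and 4.2). For example, the theorems hold for $(1/2,1/6)$ and fail for $(1/2,1/3)$. They hold for any two of $1/6,1/10,1/15$, but not for all three. They hold for $(\sqrt2-1,\,1/\sqrt2)$ and fail for $(\sqrt2-1,\,(2+\sqrt2)/4)$. Sufficiency of a common ratio is a short reduction to [1]. The new results are its necessity and the arithmetic classification.

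The set of numbers generated from $0$ and $1$ by one ratio was studied by Pinch [8] and by Fenner, Green and Homer [9]. It is also the set of clopen values of a Bernoulli measure, and in that form it was studied by Dougherty, Mauldin and Yingst [10] and by these authors with Akin [11]. That work asks, among other things, when one ratio generates another. We have not found a treatment of when several ratios generate a common one. Abdi, Cornuéjols, Guenin and Tunçel [12] give arithmetic alternatives for linear programs over a single dense subgroup, such as the dyadic rationals. Our counterexample uses Baire category in the manner of Mycielski [13] and Körner [14]. The transcendental case adapts Fekete's method [15], its adelic form due to Cantor [16], and the theory of approximation by integer polynomials [17].

Section 2 collects definitions and known lemmas. Section 3 contains the alternative theorem, Section 4 the classification of ratios, and Section 5 the optimality conditions.

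## 2. DEFINITIONS AND PRELIMINARIES

All spaces are real, and set-valued maps have nonempty domains and values. Let $Y_1,Y_2$ be linear topological spaces with pointed convex cones $Y_{1+},Y_{2+}$, where $\operatorname{int}Y_{1+}\ne\emptyset$. The cone $Y_{2+}$ may be $\{0\}$. Put
$$Y=Y_1\times Y_2,\qquad Y_+=Y_{1+}\times Y_{2+},\qquad C=(\operatorname{int}Y_{1+})\times Y_{2+},$$
and let $Y_+^*$ be the cone of continuous linear functionals that are nonnegative on $Y_+$. We write $F=(g,h):D\to2^Y$ when $F(x)=g(x)\times h(x)$, and we put $M(F)=F(D)+C$.

**DEFINITION 2.1.** Let $\alpha\in(0,1)$. A set $M$ is *$\alpha$-convex* if $\alpha M+(1-\alpha)M\subset M$. It is *nearly convex* if it is $\alpha$-convex for some $\alpha\in(0,1)$.

The same name is used for sets lying between a convex set and its closure, as in [19]. That is a different notion.

**DEFINITION 2.2** (See [1]). The map $F$ is *$\alpha$-semiconvexlike* if there is $u\in\operatorname{int}Y_{1+}$ such that
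$$\varepsilon(u,0)+\alpha F(x)+(1-\alpha)F(x')\subset F(D)+Y_+\qquad\forall x,x'\in D,\ \forall\varepsilon>0 .$$
It is *nearly semiconvexlike* if this holds for some $\alpha\in(0,1)$.

**DEFINITION 2.3.** Let $Q_\alpha$ be the smallest $\alpha$-convex subset of $\mathbb R$ containing $0$ and $1$. A *common ratio* of $\alpha_1,\dots,\alpha_n$ is a point of $(0,1)\cap Q_{\alpha_1}\cap\dots\cap Q_{\alpha_n}$.

Let $\mathcal P=\{q\in\mathbb Z[x]: 0<q<1\text{ on }(0,1)\}$. The next three lemmas are known, and we include their short proofs.

**LEMMA 2.1** (See [9, 10]). We have $Q_\alpha=\{0,1\}\cup\{q(\alpha):q\in\mathcal P\}$. If $\gamma\in Q_\alpha\cap(0,1)$, then every $\alpha$-convex set is $\gamma$-convex.

Proof. The set $\mathcal P\cup\{0,1\}$ is closed under $(q_1,q_2)\mapsto xq_1+(1-x)q_2$. This gives one inclusion.

Let $q\in\mathcal P$. By the Bernstein–Hausdorff theorem, a polynomial positive on $(0,1)$ has nonnegative coefficients in the basis $x^i(1-x)^{N-i}$ for all large $N$. Applying this to $q$ and $1-q$ gives $q=\sum c_ix^i(1-x)^{N-i}$ with integers $0\le c_i\le\binom Ni$. A full binary tree of $\alpha$-mixtures of depth $N$ has $\binom Ni$ leaves of weight $\alpha^i(1-\alpha)^{N-i}$. Put $1$ at $c_i$ of these and $0$ at the others. The result is $q(\alpha)$, so $q(\alpha)\in Q_\alpha$.

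Finally, if $M$ is $\alpha$-convex and $a,b\in M$, then $\{t:ta+(1-t)b\in M\}$ is $\alpha$-convex and contains $0$ and $1$. Hence it contains $Q_\alpha$. □

**LEMMA 2.2** (See [1]). $F$ is $\alpha$-semiconvexlike if and only if $M(F)$ is $\alpha$-convex.

Proof. Suppose that $F$ is $\alpha$-semiconvexlike. Let $a,a'\in F(D)$ and $c,c'\in C$. For small $\varepsilon>0$ we have $\alpha c+(1-\alpha)c'-\varepsilon(u,0)\in C$. Hence $\alpha(a+c)+(1-\alpha)(a'+c')\in F(D)+Y_++C=M(F)$. For the converse, mix $a+\varepsilon(u,0)$ and $a'+\varepsilon(u,0)$. □

**LEMMA 2.3** (See [1, 4]). Let $M\subset Y$ be nearly convex with $\operatorname{int}M\neq\emptyset$. Then $\operatorname{int}\operatorname{cl}M\subset M$. If $0\notin M$, some nonzero continuous linear functional is nonnegative on $M$.

Proof. Let $M$ be $\alpha$-convex. Suppose, after a translation, that $0\in\operatorname{int}\operatorname{cl}M$. For $\lambda=\alpha^N\in Q_\alpha$ small enough, the open set $-\frac{\lambda}{1-\lambda}\operatorname{int}M$ meets $\operatorname{cl}M$, and hence meets $M$. Thus $0\in\lambda M+(1-\lambda)M\subset M$.

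The set $\operatorname{cl}M$ is closed and $\alpha$-convex, so it is convex. If $0\notin M$, separate $0$ from $\operatorname{int}\operatorname{cl}M$. □

## 3. ALTERNATIVE THEOREMS

Fix $\alpha_1,\dots,\alpha_n\in(0,1)$. The *sum* of maps $F_k=(g_k,h_k):D_k\to2^Y$ is the map $F=(g,h)$ on $D=D_1\times\dots\times D_n$ given by $F(x)=\sum_kF_k(x_k)$. Since $C+C=C$, we have
$$M(F)=M(F_1)+\dots+M(F_n).\tag{3.1}$$
We consider the following systems.

**System 1.** There is $x\in D$ with $g(x)\cap(-\operatorname{int}Y_{1+})\ne\emptyset$ and $h(x)\cap(-Y_{2+})\neq\emptyset$.

**System 2.** There is a nonzero $y^*\in Y_+^*$ with $\langle y,y^*\rangle\ge0$ for all $y\in F(D)$.

System 1 is solvable exactly when $0\in M(F)$. Any nonzero continuous linear functional that is nonnegative on $M(F)$ solves System 2. To see this, evaluate it at $a+tc$, with $a\in F(D)$ and $c\in C$, and let $t\to0$ and $t\to\infty$.

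**LEMMA 3.1.** Suppose that $\alpha_1,\dots,\alpha_n$ have no common ratio. Then there are bounded $\sigma$-compact $\alpha_k$-convex sets $D_k\subset\mathbb R^2$ whose sum $S$ satisfies
$$\{n\}\times[-1,1]\subset S,\qquad(0,1)\in S,\qquad S\cap(\mathbb R\times\{0\})=\{(n,0)\}.$$

Proof. Let $\Omega$ be the union of a Cantor set $\Delta$ and an isolated point $*$. Choose a continuous $\tau:\Omega\to[-1,1]$ with $\tau(\Delta)=[-1,1]$ and $\tau(*)=1$. Let $z=1$ on $\Delta$ and $z(*)=0$. With the supremum metric, the space
$$X=\{m=(m_1,\dots,m_n):\Omega\to\mathbb R^n\ \text{continuous},\ m_1+\dots+m_n=\tau\}$$
is nonempty and complete.

Let $\Lambda$ be the countable set $Q_{\alpha_1}\times\dots\times Q_{\alpha_n}$ with $(0,\dots,0)$ and $(1,\dots,1)$ removed. By hypothesis, no vector of $\Lambda$ has all its coordinates equal. We claim that some $m\in X$ satisfies
$$\sum_{i=1}^r\langle\lambda^i,m(\omega_i)\rangle\ne0\tag{3.2}$$
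for all $r\geq1$, all $\lambda^1,\dots,\lambda^r\in\Lambda$ and all distinct $\omega_1,\dots,\omega_r\in\Omega$.

Fix the $\lambda^i$ and disjoint nonempty clopen sets $\Omega_1,\dots,\Omega_r$. The set of $m$ satisfying (3.2) for all $\omega_i\in\Omega_i$ is open, by compactness. To see that it is dense, choose $e^i\in\mathbb R^n$ with coordinate sum $0$ and $\langle\lambda^i,e^i\rangle=1$. Given $m\in X$, choose an arbitrarily small continuous function $\varepsilon_i$ on $\Omega_i$ such that $\langle\lambda^i,m\rangle+\varepsilon_i$ is locally constant. Replace $m$ by $m+\varepsilon_ie^i$ on each $\Omega_i$. The new function belongs to $X$, and the left side of (3.2) now takes only finitely many values. Adding a small constant to $\varepsilon_1$ makes all these values nonzero.

There are countably many choices of the $\lambda^i$ and $\Omega_i$, and distinct points lie in disjoint clopen sets. Baire's theorem therefore proves the claim.

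Let $D_k$ be the smallest $\alpha_k$-convex set containing the compact set $\{(z(\omega),m_k(\omega)):\omega\in\Omega\}$. It is bounded. It is also $\sigma$-compact, because each round of mixing preserves compactness. The sum $S$ contains $(nz(\omega),\tau(\omega))$ for every $\omega$. This gives the first two assertions.

Each point of $D_k$ has the form $\sum_\omega\lambda_k(\omega)(z(\omega),m_k(\omega))$, where $\lambda_k:\Omega\to Q_{\alpha_k}$ has finite support and total sum $1$. Indeed, the points of this form make up an $\alpha_k$-convex set containing the generators.

Suppose that $n$ such points have a sum with second coordinate $0$, and put $\lambda=(\lambda_1,\dots,\lambda_n)$. Then $\sum_\omega\langle\lambda(\omega),m(\omega)\rangle=0$. By (3.2), the nonzero vectors $\lambda(\omega)$ cannot all belong to $\Lambda$. So $\lambda(\omega)=(1,\dots,1)$ for some $\omega$, and all other weights vanish. Then $\tau(\omega)=0$, so $\omega\in\Delta$ and the sum is $(n,0)$. □

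**THEOREM 3.1 (Alternative theorem).** The following statements about $\alpha_1,\dots,\alpha_n\in(0,1)$ are equivalent.

(i) They have a common ratio.

(ii) For all $\alpha_k$-convex sets $M_k$ in a linear space, the sum of the $M_k$ is nearly convex.

(iii) For all $Y_1,Y_2$ as above and all $\alpha_k$-semiconvexlike maps $F_k$, the sum $F$ is nearly semiconvexlike.

(iv) For all $Y_1,Y_2$ and $F_k$ as in (iii) with $\operatorname{int}(F(D)+Y_+)\ne\emptyset$, if System 1 has no solution, then System 2 has a solution.

In (ii), the sum may be replaced by the Cartesian product or by the intersection.

Proof. If $\gamma$ is a common ratio, every $M_k$ is $\gamma$-convex by Lemma 2.1. So are their sum, product and intersection. Conversely, $\prod_kQ_{\alpha_k}\subset\mathbb R^n$ is a product, a sum and an intersection of $\alpha_k$-convex sets. If it is $\gamma$-convex, it contains $(\gamma,\dots,\gamma)$. Hence (i) is equivalent to each form of (ii).

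Statement (ii) implies (iii), by (3.1) and Lemma 2.2.

Assume (iii). The set $M(F)$ is nearly convex, and it has interior points because it contains $F(D)+Y_++(u,0)$. If System 1 has no solution, then $0\notin M(F)$, and Lemma 2.3 gives a solution of System 2. This proves (iv).

Suppose that (i) fails. Take the sets $D_k$ of Lemma 3.1, with $Y_1=Y_2=\mathbb R$, $Y_{1+}=[0,\infty)$, $Y_{2+}=\{0\}$ and $F_k(s,t)=\{(s-1,t)\}$. Each $F_k$ is $\alpha_k$-semiconvexlike, and $F(D)=S-(n,0)$. Thus $F(D)+Y_+$ contains $[0,\infty)\times[-1,1]$, and System 1 has no solution. A functional $(y_1^*,y_2^*)\in Y_+^*$ that is nonnegative at $(0,\pm1)$ has $y_2^*=0$. If it is also nonnegative at $(-n,1)$, then $y_1^*=0$. So System 2 has no solution, and (iv) fails. □

**Remark.** The conclusion of (iv) holds for arbitrary ratios if a single block, say $F_1$, satisfies $\operatorname{int}(F_1(D_1)+Y_+)\neq\emptyset$. Indeed, put $U=\operatorname{int}\operatorname{cl}M(F_1)$ and $M'=\sum_{k>1}M(F_k)$. Then $U\subset M(F_1)$ by Lemma 2.3, and $\operatorname{cl}M'$ is convex. So $U+M'=U+\operatorname{cl}M'$ is an open convex dense subset of $M(F)$, which can be separated from $0$. In particular, the ratios are irrelevant when $\operatorname{int}Y_{2+}\ne\emptyset$. They matter only when the blocks produce the interior jointly.

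## 4. EXISTENCE OF COMMON RATIOS

Every $q\in\mathcal P$ is nonconstant, so $q(\alpha)$ is algebraic exactly when $\alpha$ is. A tuple containing both an algebraic and a transcendental number therefore has no common ratio. We treat the two remaining cases in turn.

We begin with a standard approximation argument (see [17]). Here $\|\cdot\|$ is the supremum norm on a compact interval $I$.

**LEMMA 4.1.** Let $\mathcal R$ be a ring with $\mathbb Z[t]\subset\mathcal R\subset\mathbb Q[t]$, and let $\psi\in\mathcal R$ be nonconstant with $\|\psi\|<1$. Every continuous function on $I$ that vanishes at the zeros of $\psi$ in $I$ is a uniform limit of elements of $\psi\mathcal R$.

Proof. It suffices to treat a function $w$ vanishing near these zeros. For any $N\ge1$, Weierstrass' theorem applied to $w/\psi^N$ gives a real polynomial $P$ with $\psi^NP$ arbitrarily close to $w$. Write $P=\sum_{i\ge0}\sum_{j<\deg\psi}c_{ij}t^j\psi^i$, and replace each $c_{ij}$ by its integer part. This turns $\psi^NP$ into an element of $\psi\mathcal R$. The change is at most $\|\psi\|^N(1-\|\psi\|)^{-1}\sum_{j<\deg\psi}\|t^j\|$, which is small for large $N$. □

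The next lemma is akin to the descriptions of clopen values in [10, 11].

**LEMMA 4.2.** Let $\alpha\in(0,1)$ be algebraic, and let $0\ne\eta\in\alpha(1-\alpha)\mathbb Z[\alpha]$. Suppose that $|\sigma(\eta)|<1$ for every embedding $\sigma:\mathbb Q(\alpha)\to\mathbb R$ with $\sigma(\alpha)\in(0,1)$. Then $\eta^2\in Q_\alpha$.

Proof. Let $\mu\in\mathbb Z[x]$ be a minimal polynomial of $\alpha$, and write $\eta=P(\alpha)$ with $P\in x(1-x)\mathbb Z[x]$. Let $T$ consist of $0$, $1$ and the roots of $\mu$ in $(0,1)$. The polynomial $q_0=P^2+x(1-x)\mu^2$ is positive on $(0,1)$ and is less than $1$ on $T$.

Choose $c$ with $\max_Tq_0<c<1$, and put $w=c/\max(c,q_0)$ on $[0,1]$. Then $w>0$, $wq_0\le c$, and $w=1$ near $T$. So $(1-w)/\mu$ extends to a continuous function vanishing near $T$. By Lemma 4.1 with $\psi=x(1-x)$, it can be approximated by some $V\in\mathbb Z[x]$ so closely that $1-\mu V>0$ and $q_0(1-\mu V)<1$ on $[0,1]$. Then $q=q_0(1-\mu V)$ belongs to $\mathcal P$, and $q(\alpha)=\eta^2$. □

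**DEFINITION 4.1.** An algebraic number $\alpha$ is *confined* at a place $w$ of $\mathbb Q(\alpha)$ if either $w$ is finite and $|\alpha|_w\le1$, or $w$ is real and its embedding sends $\alpha$ into $(0,1)$. For algebraic $\alpha_1,\dots,\alpha_n$, put $K=\bigcap_k\mathbb Q(\alpha_k)$. A place $v$ of $K$ is *free* if, for every $k$, the number $\alpha_k$ is confined at no place of $\mathbb Q(\alpha_k)$ above $v$.

**THEOREM 4.1.** Algebraic numbers $\alpha_1,\dots,\alpha_n\in(0,1)$ have a common ratio if and only if $K$ has a free place.

Proof. "Necessity." Let $\gamma=q_k(\alpha_k)$ for all $k$, with $q_k\in\mathcal P$. Then $\delta=\gamma(1-\gamma)$ is a nonzero element of $K$. At a finite place that is not free, $|\delta|_v\le1$. An infinite place that is not free is real, and it sends $\delta$ into $(0,1/4]$. By the product formula, some place must be free.

"Sufficiency." Let $v_0$ be free, and let $\mathcal O_k$ be the ring of integers of $\mathbb Q(\alpha_k)$. An overring of a Dedekind domain is the intersection of the valuation rings containing it. Hence $\mathcal O_k[\alpha_k]$ consists of the elements that are integral at every finite place where $\alpha_k$ is confined. Clearing denominators in integral bases, we find an integer $N\ge1$ such that
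$$N\,\mathcal O_k[\alpha_k]\subset\alpha_k(1-\alpha_k)\mathbb Z[\alpha_k]\qquad\forall k .$$

The strong approximation theorem [18] says that an element of $K$ can be prescribed approximately at finitely many places other than $v_0$, while having absolute value at most $1$ at all remaining places other than $v_0$. So there is $\eta\in K$ with
$$|\eta|_v\le|N|_v\ \text{ for finite }v\ne v_0,\qquad|\eta-\tfrac12|_v<\tfrac14\ \text{ for infinite }v\ne v_0 .$$
The place given by $K\subset\mathbb R$ is not free, so $\eta\neq0$. No place at which $\alpha_k$ is confined lies above $v_0$. Therefore $\eta/N\in\mathcal O_k[\alpha_k]$, and $\eta$ satisfies the hypotheses of Lemma 4.2 for every $k$. Thus $\eta^2$ is a common ratio. □

**COROLLARY 4.1.** Fractions $a_1/b_1,\dots,a_n/b_n\in(0,1)$ in lowest terms have a common ratio if and only if $\gcd(b_1,\dots,b_n)>1$.

Proof. The real place of $\mathbb Q$ is not free, and a prime is free exactly when it divides every $b_k$. □

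**Remark.** The algebraic integer $\sqrt2-1$ is confined at every place of $\mathbb Q(\sqrt2)$ except the real place $\sqrt2\mapsto-\sqrt2$. At that place $1/\sqrt2$ is not confined, whereas $(2+\sqrt2)/4$ is. This gives the quadratic examples in Section 1.

For the rest of this section, $\alpha_1,\dots,\alpha_n\in(0,1)$ are transcendental. Put $A=\bigcap_k\mathbb Q[\alpha_k]$. A common ratio is a transcendental element of $A$, so a first necessary condition is

**(A)** $A\ne\mathbb Q$.

**LEMMA 4.3.** If (A) holds, then $A=\mathbb Q[\theta]$ for some $\theta$.

Proof. Take $\delta\in A\setminus\mathbb Q$. By Lüroth's theorem, $L=\bigcap_k\mathbb Q(\alpha_k)$ is a rational function field over $\mathbb Q$. The only pole of $\delta$ in $\mathbb Q(\alpha_k)$ is the place at infinity. Hence $\delta$ has a unique pole $\mathfrak p$ in $L$, this pole has degree one, and the only place of $\mathbb Q(\alpha_k)$ above it is infinity. Choose a generator $\theta$ of $L$ with pole $\mathfrak p$. An element of $L$ lies in $\mathbb Q[\alpha_k]$ exactly when it has no pole other than $\mathfrak p$, that is, when it lies in $\mathbb Q[\theta]$. □

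Assume (A), and write $\theta=r_k(\alpha_k)$ with $r_k\in\mathbb Q[x]$. Put
$$J=\bigcup_kr_k\big((0,1)\big),\qquad\mathcal R=\{\varphi\in\mathbb Q[t]:\varphi\circ r_k\in\mathbb Z[x]\ \ \forall k\}.$$
The set $J$ is a bounded interval, since each $r_k((0,1))$ contains $\theta$. By Lemma 2.1 and transcendence, the common ratios are exactly the numbers $\varphi(\theta)$ with
$$\varphi\in\mathcal R,\qquad0<\varphi<1\ \text{ on }J.\tag{4.1}$$
Such a $\varphi$ takes integer values at $r_k(0)$ and $r_k(1)$. So a second necessary condition is

**(B)** None of the points $r_k(0),r_k(1)$ belongs to $J$.

Assume (B). These points are then endpoints of $J$. Replace $\theta$ by a suitable rational multiple of $\theta-r_1(0)$, so that $r_1(0)=\inf J=0$ and the coefficients of all the $r_k$ together are integers with greatest common divisor $1$. Put $d=\sup J$ and $I=[0,d]$. Now $\mathbb Z[t]\subset\mathcal R$, and each $r_k(0)$ is $0$ or $d$.

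Let $\mathcal S$ be the finite set of primes dividing all the polynomials $r_k-r_k(0)$. If $p\in\mathcal S$, then some $r_k(0)$ equals $d$, and $d$ is an integer prime to $p$. Let $p^{a_p}$ be the largest power of $p$ dividing all $r_k$ with $r_k(0)=0$. Let $p^{b_p}$ be the largest power dividing all $d-r_k$ with $r_k(0)=d$. With $O_p=\{z\in\overline{\mathbb Q}_p:|z|_p\le1\}$, define
$$E_p=\begin{cases}\{z\in\overline{\mathbb Q}_p:\ |z|_p\le p^{-a_p}\ \text{or}\ |z-d|_p\le p^{-b_p}\},&p\in\mathcal S,\\ O_p,&p\notin\mathcal S,\end{cases}
\qquad\kappa=\prod_{p\in\mathcal S}p^{\,a_pb_p/(a_p+b_p)} .$$

**THEOREM 4.2.** Transcendental numbers $\alpha_1,\dots,\alpha_n\in(0,1)$ have a common ratio if and only if (A), (B) and the following two conditions hold.

**(C)** $d<4\kappa$.

**(D)** There is no algebraic number $s\in J$ whose complex conjugates all lie in $[0,d]$ and whose conjugates in $\overline{\mathbb Q}_p$ all lie in $E_p$ for every prime $p$.

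Proof. We may assume (A) and (B). By the Newton polygon, $r_k(O_p)$ is the closed disc about $r_k(0)$ whose radius is the largest $p$-adic absolute value of a coefficient of $r_k-r_k(0)$. Hence $E_p=\bigcup_kr_k(O_p)$. A rational polynomial has $p$-integral coefficients exactly when it maps $O_p$ into $O_p$. Therefore
$$\mathcal R=\{\varphi\in\mathbb Q[t]:\ |\varphi|_p\le1\text{ on }E_p\text{ for every prime }p\}.\tag{4.2}$$
When $p\in\mathcal S$ is fixed, we write $a,b$ for $a_p,b_p$.

"Necessity." Let $\varphi$ satisfy (4.1). If $s$ violated (D), then $\varphi(s)(1-\varphi(s))$ would be a nonzero algebraic integer with all conjugates in $[0,1/4]$. This is impossible, so (D) holds.

Let $\varphi$ have degree $\nu\ge1$ and leading coefficient $\ell$. Chebyshev's bound on $I$ gives $2|\ell|(d/4)^\nu\le1$. For $p\notin\mathcal S$ we have $|\ell|_p\le1$.

For $p\in\mathcal S$, let $\|\cdot\|_0$ and $\|\cdot\|_d$ be the supremum norms on the two discs of $E_p$. Both are multiplicative, and
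$$\|t-z\|_0=\max(|z|_p,p^{-a}),\qquad\|t-z\|_d=\max(|z-d|_p,p^{-b}).$$
Since $|d|_p=1$, one of $|z|_p$ and $|z-d|_p$ is at least $1$. So $\|t-z\|_0^{\,b}\,\|t-z\|_d^{\,a}\ge p^{-ab}$. Factoring $\varphi$ over $\overline{\mathbb Q}_p$ and using (4.2), we get $|\ell|_p^{a+b}p^{-\nu ab}\le1$. The product formula now gives
$$1=|\ell|\prod_p|\ell|_p\le\tfrac12(4\kappa/d)^\nu,$$
and (C) follows.

"Sufficiency." Assume (C) and (D). We construct $\varphi$ in three steps.

*Step 1. There is a nonconstant $\psi\in\mathcal R$ with $\|\psi\|\le1/2$ on $I$.*

For $\nu\ge0$ and $p\in\mathcal S$, put $i=\lfloor\nu b/(a+b)\rfloor$ and $j=\nu-i$. On $E_p$ we have $|t^i(t-d)^j|_p\le p^{-e_p}$, where
$$e_p=\min(ia,jb)\ge\frac{\nu ab}{a+b}-a .$$
By the Chinese remainder theorem, there is a monic integer polynomial of degree $\nu$ congruent to $t^i(t-d)^j$ modulo $p^{e_p}$ for each $p\in\mathcal S$. Divide it by $\prod_{p\in\mathcal S} p^{e_p}$. By (4.2) we obtain $\varphi_\nu\in\mathcal R$ of degree $\nu$, with positive leading coefficient at most $c_0\kappa^{-\nu}$, where $c_0=\prod_{p\in\mathcal S} p^{a_p}$.

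Let $T_\nu$ be the monic Chebyshev polynomial of $I$, so that $\|T_\nu\|\le2(d/4)^\nu$. Every element of the box
$$\Big\{\sum_{\nu=0}^N\xi_\nu T_\nu:\ |\xi_\nu|\le\frac{(4/d)^\nu}{4(N+1)}\Big\}$$
has norm at most $1/2$. In the coordinates $\xi_\nu$, the lattice spanned by $\varphi_0,\dots,\varphi_N$ has covolume at most $\prod_{\nu=0}^N c_0\kappa^{-\nu}$. By Minkowski's theorem, the box contains a nonzero lattice point $\psi$ as soon as
$$(4\kappa/d)^{N(N+1)/2}\ge\big(4c_0(N+1)\big)^{N+1}.$$
By (C), this holds for large $N$. The constants in $\mathcal R$ are integers, so $\psi$ is nonconstant.

*Step 2. For each zero $s\in J$ of $\psi$, there is $\chi_s\in\mathcal R$ with $\|\chi_s\|<1$ and $\chi_s(s)\ne0$.*

Let $\Sigma$ be the nonempty set of real embeddings $\sigma$ of $\mathbb Q(s)$ with $\sigma(s)\in I$. These embed the ring $\mathcal R(s)=\{\varphi(s):\varphi\in\mathcal R\}$ in $\mathbb R^\Sigma$. We claim that its image is not discrete.

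Otherwise $\mathcal R(s)$ is a free abelian group of rank at most $|\Sigma|$. Its elements, including $s$, are then algebraic integers. Its rank is at least $[\mathbb Q(s):\mathbb Q]$, so all complex conjugates of $s$ lie in $I$.

For $p\in\mathcal S$, the polynomial $t^b(t-d)^a/p^{ab}$ belongs to $\mathcal R$ by (4.2). So every $p$-adic conjugate $z$ of $s$ satisfies $|z|_p^b\,|z-d|_p^a\le p^{-ab}$. As $z\in O_p$, one of $|z|_p$ and $|z-d|_p$ equals $1$, and therefore $z\in E_p$. For $p\notin\mathcal S$, this holds because $s$ is integral. We have contradicted (D), and the claim follows.

Choose $P\in\mathbb Z[t]$ with $P(s)\neq0$ that vanishes at all zeros of $\psi$ not conjugate to $s$. By the claim, there is $\rho\in\mathcal R$ with $\rho(s)\ne0$ such that $\chi=P\rho$ satisfies $|\chi(\sigma(s))|\le1/2$ for all $\sigma\in\Sigma$. Then $|\chi|\le1/2$ at every zero of $\psi$ in $I$.

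Let $w$ be $\chi$ truncated to $[-1/2,1/2]$. By Lemma 4.1, some element of $\psi\mathcal R$ is within $1/4$ of $w-\chi$ on $I$. Adding this element to $\chi$ gives $\chi_s$.

*Step 3.* Put $\varphi=\psi^{2N}+\sum_s\chi_s^{2N}$, where $s$ runs over the zeros of $\psi$ in $J$. Then $\varphi\in\mathcal R$ and $\varphi>0$ on $J$. For large $N$ we also have $\|\varphi\|<1$. So $\varphi$ satisfies (4.1). □

**Remark.** (1) Under (C), condition (D) is a finite check. If $s$ violates it, then $\psi(s)$ is an algebraic integer with all conjugates of modulus less than $1$, so $s$ is a zero of $\psi$.

(2) Suppose that (A) and (B) hold and $\mathcal S=\emptyset$. Then a common ratio exists exactly when $J\subset(0,1)$. In that case $\varphi=t$ satisfies (4.1), and otherwise $s=1$ violates (D).

**EXAMPLE 4.1.** Let $\alpha,\beta\in(0,1)$ be transcendental with $\alpha(1-\alpha)+\beta(1-\beta)=d/c$, where $c,d$ are coprime positive integers. Then $\alpha,\beta$ have a common ratio if and only if $c<4d$ and $d^2<4c$. For instance, they have one for $d/c=7/15$ and none for $d/c=9/19$.

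To see this, put $\theta=c\alpha(1-\alpha)=d-c\beta(1-\beta)$. If $A$ were larger than $\mathbb Q[\theta]$, then $\alpha$ and $\beta$ would both be affine functions of its generator. This is impossible, since their quadratic terms in the given equation could not cancel. So $A=\mathbb Q[\theta]$.

Condition (B) now says that $c<4d$, and then $J=(0,d)$. The set $\mathcal S$ consists of the primes dividing $c$, and $p^{a_p}=p^{b_p}$ is the exact power of $p$ in $c$. If $d^2<4c$, then $\varphi=t(d-t)/c$ satisfies (4.1). If $d^2\ge4c$, a root of $s(d-s)=c$ violates (D).

## 5. OPTIMALITY CONDITIONS

Let $Z$ be a linear topological space with a pointed convex cone $Z_+$ having nonempty interior. Let $f_k:D_k\to2^Z$, and put $f(x)=\sum_kf_k(x_k)$. We consider the separable problem
$$\text{(P)}\qquad\min f(x)\quad\text{s.t.}\quad g(x)\cap(-Y_{1+})\ne\emptyset,\quad h(x)\cap(-Y_{2+})\ne\emptyset .$$

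**DEFINITION 5.1.** A pair $(x^0,y^0)$ is *weakly efficient* for (P) if $x^0$ is feasible, $y^0\in f(x^0)$, and $(y^0-f(x))\cap\operatorname{int}Z_+=\emptyset$ for every feasible $x$.

Put $W_+=Z_+\times Y_{1+}\times Y_{2+}$ and $H_k=(f_k,g_k,h_k)$, and let $H$ be the sum of the $H_k$. We apply Section 2 with $Z\times Y_1$ in place of $Y_1$.

**THEOREM 5.1.** Suppose the following:

(i) $H_k$ is $\alpha_k$-semiconvexlike for each $k$;

(ii) $(x^0,y^0)$ is a weakly efficient pair of (P);

(iii) $(z_0,0,0)\in\operatorname{int}(H(D)+W_+)$ for some $z_0\in Z$.

If $\alpha_1,\dots,\alpha_n$ have a common ratio, then there is $w^*=(z^*,y_1^*,y_2^*)\in W_+^*$ with $z^*\ne0$ such that
$$\sum_{k=1}^n\ \inf_{w\in H_k(D_k)}\langle w,w^*\rangle=\langle y^0,z^*\rangle .\tag{5.1}$$
If they have no common ratio, there is a problem satisfying (i)–(iii) for which no nonzero $w^*\in W_+^*$ satisfies (5.1). In this problem $Z=Y_1=Y_2=\mathbb R$, the sets $D_k\subset\mathbb R^2$ are bounded and $\sigma$-compact, and all the maps are single-valued and affine.

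Proof. Suppose that there is a common ratio. By Theorem 3.1 and Lemma 2.2, the set $M=M(H)-(y^0,0,0)$ is nearly convex. By (ii), $0\notin M$.

Take $e\in\operatorname{int}Z_+$ and $u\in\operatorname{int}Y_{1+}$. For small $\varepsilon>0$, the point $(z_0,-\varepsilon u,0)$ is interior to $H(D)+W_+$. Adding $(\varepsilon e,\varepsilon u,0)$ shows that $(z_0+\varepsilon e-y^0,0,0)\in\operatorname{int}M$.

Lemma 2.3 gives a nonzero $w^*$ that is nonnegative on $M$. It is positive at interior points, so $z^*\ne0$. As in Section 3, $w^*\in W_+^*$ and $\langle w,w^*\rangle\ge\langle y^0,z^*\rangle$ for all $w\in H(D)$.

Choose $p\in g(x^0)\cap(-Y_{1+})$ and $q\in h(x^0)\cap(-Y_{2+})$. At $w=(y^0,p,q)$ the reverse inequality holds. So the infimum of $w^*$ over $H(D)=\sum_kH_k(D_k)$ equals $\langle y^0,z^*\rangle$. This is (5.1).

Suppose now that there is no common ratio. Take the sets $D_k$ of Lemma 3.1, with $Z_+=Y_{1+}=[0,\infty)$ and $Y_{2+}=\{0\}$, and put $H_k(s,t)=\{(s,-1,t)\}$. Then (i) holds, and (iii) holds with $z_0=n+1$. Feasible points exist and all have value $n$, so any of them gives a weakly efficient pair.

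If $w^*\in W_+^*$ satisfies (5.1), then
$$z^*s-ny_1^*+y_2^*t\ge nz^*\qquad\forall(s,t)\in S .$$
The point $(n,0)$ gives $y_1^*=0$. The points $(n,\pm1)$ then give $y_2^*=0$, and $(0,1)$ gives $z^*=0$. □

**COROLLARY 5.1.** Fix $\alpha_1,\dots,\alpha_n\in(0,1)$. Every problem satisfying (i)–(iii) of Theorem 5.1 has a multiplier (5.1) with $z^*\neq0$ if and only if one of the following holds:

(a) all the $\alpha_k$ are algebraic, and $\bigcap_k\mathbb Q(\alpha_k)$ has a free place;

(b) all the $\alpha_k$ are transcendental, and conditions (A)–(D) hold.

For rational $\alpha_k$, this happens exactly when their reduced denominators have a common prime factor.
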